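# Gain Functions for the Feedback Particle Filter on Hyperbolic and Lorenz Attractors, and Their Kernel Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subject of this paper is the gain function of the feedback particle filter when the signal is a deterministic chaotic flow. The relevant distributions then live on an attractor, and in general they have neither a Lebesgue density nor a spectral gap. A gain of finite energy is shown to exist nevertheless. The result holds for Lipschitz observation functions and for distributions with a positive Lipschitz density relative to the SRB measure of a uniformly hyperbolic attractor or of the Lorenz attractor. The gain can be taken in the unstable–neutral subspace. For uniformly hyperbolic attractors and smooth data, the resulting mean-field filter is well posed and exact. Finally, a renormalized and damped kernel algorithm recovers the minimal gain from independent samples, for every compactly supported distribution and bounded observation function that have a gain. Its residual in the weak gain equation is $O(N^{-1/(m+6)})$ for any $m$ above the upper box dimension of the support.

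## I. Introduction

The feedback particle filter (FPF) [2], [3] is studied here for a signal without process noise:

$$\text{Signal:}\qquad dX_t=a(X_t)\,dt,\quad X_0\sim\pi_0,\tag{1a}$$

$$\text{Observation:}\qquad dZ_t=h(X_t)\,dt+dW_t.\tag{1b}$$

The state $X_t$ lies in $\mathbb R^d$, the vector field $a$ is $C^\infty$ with flow $\varphi_t$, and $W$ is a scalar Wiener process independent of $X_0$. The posterior $\pi_t$ is the law of $X_t$ given $\mathcal Z_t=\sigma(Z_s:s\le t)$.

The FPF represents $\pi_t$ by steering an unweighted particle. In Itô form,

$$\text{FPF:}\quad d\bar X_t=a\,dt+\mathsf K_t\Big(dZ_t-\frac{h+\hat h_t}{2}\,dt\Big)+\tfrac12(\mathsf K_t\cdot\nabla)\mathsf K_t\,dt.\tag{2}$$

The coefficients are evaluated at $\bar X_t$, $\hat h_t=\int h\,d\pi_t$, and $\bar X_0\sim\pi_0$ is independent of $(X,Z)$. The gain solves the following equation with $\rho=\pi_t$:

$$\text{Gain equation:}\quad\int\mathsf K\cdot\nabla\psi\,d\rho=\int(h-\hat h)\psi\,d\rho,\qquad\forall\,\psi\in C_c^\infty(\mathbb R^d).\tag{3}$$

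The standard theory of (3) rests on a smooth density with a spectral gap $\lambda_1>0$ [3], [4], [6]. Taghvaei, Mehta and Meyn [1] analyzed a kernel algorithm that computes the gain from $N$ samples. The algorithm never evaluates a density, but their error estimate needs one. It also needs $\lambda_1>0$, and its variance term $N^{-1/2}\epsilon^{-1-d/4}$ deteriorates with the dimension $d$. The later analyses [5], [7] also work with densities. Convergence rates for graph Laplacians are known on smooth manifolds [13].

These assumptions exclude the standard models of data assimilation, where a dissipative flow confines the state to a strange attractor. For such models it is not clear that (3) has a solution at all. Practice suggests that corrections can be confined to the unstable and neutral directions of the flow [8], [10]. This principle has been proved for the linear Kalman filter [9]. In the nonlinear setting, Oljača, Kuna and Bröcker [11] proved stability of the optimal filter for hyperbolic maps, and Alikhanloo and Hinz [12] constructed Laplacians along unstable leaves. I know of no earlier solvability result for (3) on a strange attractor.

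This paper makes three contributions.

1. Equation (3) is solved on uniformly hyperbolic attractors and on the Lorenz attractor, by a gain in the unstable–neutral subspace. The function $h$ is Lipschitz, and $\rho$ has a positive Lipschitz density relative to the Sinai–Ruelle–Bowen (SRB) measure (Theorem 1).
2. On uniformly hyperbolic attractors, with smooth data, the filter (2) with this gain is well posed and exact (Theorem 2). Feedback in the unstable–neutral subspace therefore suffices to produce the exact nonlinear posterior.
3. A modification of the algorithm in [1] is consistent for every compactly supported $\rho$ and bounded $h$ for which (3) has a square integrable solution. Its error bound involves covering numbers of the support in place of $d$ (Theorem 3).

There are three limitations. For the Lorenz attractor, exactness is proved for a Bayes update at a discrete observation time, but not for (2). The bounds on $\mathsf K_t$ are not uniform in time. As in [1], the algorithm is analyzed for independent samples, so the closed-loop $N$-particle system is not treated.

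Sec. II sets out the problem and the assumptions, and Sec. III states the results on existence and exactness. The algorithm is described in Sec. IV and its error estimates in Sec. V. The proofs are in the Appendix.

**Notation.** The norm of $L^2(\rho)$ is $\|\cdot\|_\rho$, and $\hat h=\int h\,d\rho$. For a function on the attractor, $\|f\|_{\rm Lip}$ is the supremum of $|f|$ plus the Lipschitz constant of $f$. For samples $X^1,\dots,X^N$, put $\langle u,v\rangle_N=N^{-1}\sum_iu(X^i)\cdot v(X^i)$, with norm $\|\cdot\|_N$. The constant $C$ may change from line to line.

## II. Preliminaries

### A. Problem Statement

Let $\rho$ be a compactly supported probability measure and $h$ a bounded Borel function. A *gain* for $(\rho,h)$ is a field $\mathsf K\in L^2(\rho;\mathbb R^d)$ that satisfies (3). Since the support is compact, every smooth $\psi$ is an admissible test function.

By the Riesz theorem, a gain exists if and only if $|\int(h-\hat h)\psi\,d\rho|\le C\|\nabla\psi\|_\rho$ for all $\psi$; cf. [4], [15]. In that case exactly one gain lies in the $L^2(\rho)$-closure of the gradients. It has the least norm, and it is called the *minimal gain* $\mathsf K^*$. In the setting of [1], this construction gives the gradient of the solution of the Poisson equation.

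**Problem statement:** Decide whether a gain exists. If it does, approximate $\mathsf K^*(X^1),\dots,\mathsf K^*(X^N)$ from independent samples $X^i\sim\rho$.

### B. Assumptions

The flow has a compact attractor $\Lambda$ with SRB measure $\mu$, of one of two types.

- **Assumption H:** $\Lambda$ is a transitive, uniformly hyperbolic attractor [16] that contains no equilibrium and is not a single periodic orbit. Its splitting is $E^s\oplus\mathbb Ra\oplus E^u$. Put $U=\mathbb Ra\oplus E^u$.
- **Assumption L:** $\Lambda$ is a strongly dissipative geometric Lorenz attractor in the sense of [19]. This class contains the attractor of the Lorenz equations with parameters $(10,28,8/3)$ [18], [19, Remark 2.3]. Its splitting is $E^s\oplus U$, where $U$ is the two-dimensional center-unstable bundle.

In both cases $a(x)\in U(x)$, and $U(x)$ is called the *unstable–neutral subspace*. The flow is not assumed to be mixing. Only a neighborhood of $\Lambda$ matters, so $a$ is taken to have compact support.

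Write $\nabla_U\psi$ for the orthogonal projection of $\nabla\psi$ onto $U$. If a $U$-valued gain exists, the one of least norm lies in the closure of the fields $\nabla_U\psi$. It is denoted $\mathsf K^U$.

An attractor of type (H) is called *thin* if it meets each local strong stable manifold in a totally disconnected set. The suspended Smale–Williams and Plykin attractors are examples.

## III. Existence and Exactness

### A. Existence of the Gain

**Theorem 1.** *Assume (H) or (L). Let $\rho=\ell\mu$ be a probability measure, where $\ell$ is Lipschitz and strictly positive on $\Lambda$. Let $h$ be Lipschitz.*

*(i) There is a $U$-valued gain for $(\rho,h)$, and*

$$\|\mathsf K^U\|_\rho\le C\,(\min_\Lambda\ell)^{-1/2}\,\|\ell\,(h-\hat h)\|_{\rm Lip},\tag{4}$$

*where $C$ depends only on the flow and the attractor.*

*(ii) Under (L), and under (H) when $\Lambda$ is thin, every gain is $U$-valued. In particular $\mathsf K^*=\mathsf K^U$.*

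The proof uses Gordin's decomposition [14] of an observable into a martingale difference and a coboundary. The martingale difference has mean zero on pieces of unstable leaves, so it can be removed by moving mass within those pieces. The coboundary can be removed by moving mass along the flow.

**Corollary 1 (Bayes update).** *In the setting of Theorem 1, let $\rho_s\propto e^{sh}\rho$ for $0\le s\le1$, and let $\mathsf K_s^U$ be the gain for $(\rho_s,h)$. There is a random absolutely continuous path in $\Lambda$ such that $\dot x_s=\mathsf K^U_s(x_s)$ for almost every $s$, and $x_s\sim\rho_s$ for every $s$.*

The next proposition shows that Theorem 1 is out of reach of the spectral gap argument, and that the SRB property is needed.

**Proposition 1.** *Assume (H), with $\Lambda$ thin.*

*(i) The measure $\mu$ satisfies no Poincaré inequality.*

*(ii) Suppose $\dim E^u=1$, and let $\mu'\neq\mu$ be the equilibrium state of a Hölder potential on $\Lambda$. Then $(\mu',h)$ has no gain for some smooth $h$.*

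### B. Exactness of the Filter

Under (H), the attractor is a union of smooth immersed manifolds tangent to $U$. These are the weak unstable manifolds, called *leaves* below. The proof of the next theorem shows that $\mathsf K^U$ is smooth along almost every leaf, which gives meaning to the last term of (2).

**Theorem 2.** *Assume (H). Let $h$ and $\ell_0>0$ be $C^\infty$, and let $\pi_0=\ell_0\mu$. Then $(\pi_t,h)$ has a $U$-valued gain for all $t$, almost surely. With $\mathsf K_t=\mathsf K_t^U$:*

*(i) Equation (2) has a strong solution for all $t\ge0$ that moves continuously within the leaf of $\bar X_0$. It is pathwise unique among such solutions.*

*(ii) The filter is exact: for all $t\geq0$ and all Borel sets $A$,*

$$\mathsf P[\bar X_t\in A\mid\mathcal Z_t]=\mathsf P[X_t\in A\mid\mathcal Z_t].$$

*(iii) $\mathsf E\int_0^{t_1}|\mathsf K_t(\bar X_t)|^2dt<\infty$ for every $t_1<\infty$.*

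## IV. Kernel-based Approximation

In this section and the next, $\rho$ is any compactly supported probability measure and $h$ is any bounded Borel function.

**Markov operator:** Let $g_s$ be the density of $\mathcal N(0,sI)$. For $\Phi\in\mathbb R^N$, define

$$w^s_j(y)=\frac{g_s(y-X^j)}{\sum_lg_s(y-X^l)},\qquad Q_s\Phi=\sum_j\Phi_jw_j^s,\qquad T\Phi=g_\epsilon*Q_\epsilon\Phi.$$

At the particles, $T$ acts by the symmetric Markov matrix

$$T_{ij}=\int\frac{g_\epsilon(y-X^i)\,g_\epsilon(y-X^j)}{\sum_lg_\epsilon(y-X^l)}\,dy.\tag{5}$$

This matrix adds Gaussian noise to a particle and then resamples it by Bayes' rule. It is a bistochastic kernel of the kind introduced by Coifman and Hirn [21], and it is also the transition matrix of the proximal sampler [22].

**Fixed point and gain:** With $\hat h^{(N)}=N^{-1}\sum_ih(X^i)$, set

$$(1+\epsilon^2)\,\Phi=T\Phi+\epsilon\,(h-\hat h^{(N)}),\tag{6}$$

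$$\mathsf K_\epsilon^{(N)}(x)=\nabla T\Phi(x)=\frac1\epsilon\int g_\epsilon(y-x)\sum_jw^\epsilon_j(y)\,\Phi_j\Big(X^j-\sum_kw^\epsilon_k(y)X^k\Big)dy.\tag{7}$$

Formula (7) is a Gaussian average of the local covariance formula behind (G2) in [1]. The normalization (5) makes the empirical measure invariant even when the support is fractal. The factor $1+\epsilon^2$ makes (6) a contraction without a spectral gap.

**Numerical algorithm:**

1. Assemble the matrix (5).
2. Solve (6) by successive approximation.
3. Evaluate (7) at the particles.

The analysis treats the Gaussian integrals and the solution of (6) as exact.

**Remark 1.** Suppose the factor $1+\epsilon^2$ is omitted and $\Phi$ is centered. As $\epsilon\to\infty$, one has $\Phi/\epsilon\to h-\hat h^{(N)}$, so (7) tends to the constant gain, as in [1, Prop. 3]. For $\rho=\mathcal N(0,\sigma^2I)$ and $h=H\cdot x$, the population equations give $\Phi=(\sigma^2+\epsilon)H\cdot x$. They return the Kalman gain $\sigma^2H$ at every bandwidth.

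## V. Error Analysis

Let $n(r)$ be the least number of balls of radius $r$ that cover the support of $\rho$. Put

$$M=\sup_{\operatorname{supp}\rho}|h-\hat h|,\qquad\eta=\Big(\frac{n(\sqrt\epsilon)}{N\epsilon^3}\Big)^{1/2},\qquad\mathcal E_N=\langle h-\hat h^{(N)},\Phi\rangle_N .$$

The energy $\mathcal E_N$ can be computed from the samples. The residual of the gain equation at the particles is

$$\operatorname{Res}(\psi)=\langle\mathsf K_\epsilon^{(N)},\nabla\psi\rangle_N-\langle h-\hat h^{(N)},\psi\rangle_N .$$

If a smooth $\psi$ depends only on the orthogonal projection of $x$ onto a subspace of dimension $k\le d$, write $[\psi]=\sup|\psi|+k\sup\|\nabla^2\psi\|_{\rm op}$.

**Theorem 3.** *Let $\rho$ have compact support, let $h$ be bounded, and let $X^1,\dots,X^N$ be independent samples from $\rho$. Let $0<\epsilon\le1$.*

*(i) (Residual) One always has $\|\mathsf K_\epsilon^{(N)}\|_N^2\le\mathcal E_N$ and $|\operatorname{Res}(\psi)|\le\sqrt{\epsilon\,\mathcal E_N}\,[\psi]$. If a gain exists, then*

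$$\mathsf E\,\mathcal E_N\le C\,(\|\mathsf K^*\|_\rho+M)^2(1+\eta),\tag{8}$$

*where $C$ is an absolute constant.*

*(ii) (Consistency) If a gain exists, and $N\to\infty$ with $\epsilon\to0$ and $\eta\to0$, then*

$$\mathsf E\,\frac1N\sum_{i=1}^N\big|\mathsf K_\epsilon^{(N)}(X^i)-\mathsf K^*(X^i)\big|^2\longrightarrow0.$$

*(iii) (Converse) If no gain exists, then $\mathcal E_N\to\infty$ in probability as $N\to\infty$ and $\epsilon\to0$.*

Let $m$ exceed the upper box dimension of the support, and take $\epsilon=N^{-2/(m+6)}$. Then $\eta^2=n(\sqrt\epsilon)\,\epsilon^{m/2}\to0$. Whenever a gain exists, the algorithm is therefore consistent, and

$$\big(\mathsf E\,|\operatorname{Res}(\psi)|^2\big)^{1/2}\le C\,N^{-1/(m+6)}\,[\psi].\tag{9}$$

No rate is claimed for the mean-square error in (ii). Combining Theorems 1 and 3 gives the following.

**Corollary 2.** *In the setting of Theorem 1, let $m$ exceed the upper box dimension of $\Lambda$, and take $\epsilon=N^{-2/(m+6)}$. Then the algorithm is consistent and (9) holds. If $\Lambda$ is thin or of type (L), the component of $\mathsf K^{(N)}_\epsilon$ orthogonal to $U$ tends to zero in mean square at the particles.*

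In these last two cases the algorithm aligns the feedback with the unstable–neutral subspace from the samples alone. It uses no linearization of the dynamics.

## Appendix

### A. Background Results and Symbolic Coding

Three known results are used.

**(F1) Plaques** [16], [23], [24]. Under (H), $\Lambda$ is covered by finitely many relatively open *boxes* with continuous coordinates $(u,z)$. Here $u$ ranges over a ball of dimension $\dim U$, and $z$ over a piece of $\Lambda$ in a local strong stable manifold. Each set $\{z=\text{const}\}$, called a *plaque*, is an open piece of a leaf. The plaques are parametrized by $u$ smoothly and with uniform bounds, and the $u$-derivatives are continuous in $(u,z)$. In a box,

$$\mu=\varrho(u,z)\,du\,\nu(dz),$$

where $\log\varrho$ and each of its $u$-derivatives are bounded. The boxes can be chosen so that they still cover $\Lambda$ when the balls are slightly shrunk.

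**(F2) Superposition** [25, Thm. 8.2.1]. Let $\rho_s$ be a weakly continuous family of probability measures on $\mathbb R^d$, indexed by a compact interval. Suppose $\partial_s\rho_s+\nabla\cdot(v_s\rho_s)=0$ for a Borel field with $\int\|v_s\|^2_{\rho_s}ds<\infty$. Then there is a random absolutely continuous curve with $x_s\sim\rho_s$ for all $s$, and $\dot x_s=v_s(x_s)$ for almost all $s$.

**(F3) Absolute continuity** [26, Cor. 1.12]. Let $\Xi_1,\dots,\Xi_d$ be finite $\mathbb R^d$-valued measures whose divergences are finite measures. Suppose $\sigma\ll|\Xi_i|$ for each $i$, and the directions of the $\Xi_i$ span $\mathbb R^d$ at $\sigma$-almost every point. Then $\sigma$ is absolutely continuous with respect to Lebesgue measure.

The dynamics enters the existence proof only through the next lemma.

**Lemma 1.** *Assume (H) or (L). There is a stationary sequence $\omega=(\omega_n)_{n\in\mathbb Z}$ over a countable alphabet, with left shift $S$ and past $\mathcal F=\sigma(\omega_n:n<0)$, and there are measurable maps $p(\omega)\in\Lambda$ and $R(\omega)\ge r>0$, such that the following hold for some $c>0$ and $\theta\in(0,1)$.*

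*(C1) $p\circ S=\varphi_R(p)$, $\mathsf Ee^{cR}<\infty$, and $\mathsf ER\cdot\int\psi\,d\mu=\mathsf E\int_0^R\psi(\varphi_tp)\,dt$ for Borel $\psi\ge0$.*

*(C2) Outside a null set, if $\omega_k=\omega_k'$ for $|k|\le n$, then $|p(\omega)-p(\omega')|+|R(\omega)-R(\omega')|\le C\theta^n$.*

*(C3) $|\mathsf P[A\mid\mathcal F]-\mathsf P[A]|\le C\theta^n\,\mathsf P[A]$ for $n\geq0$ and $A\in\sigma(\omega_k:k\ge n)$.*

*(C4) $\mathsf E\,|\psi(p)-\mathsf E[\psi(p)\mid\mathcal F]|^2\le C\|\nabla_U\psi\|_\mu^2$ for smooth $\psi$.*

*Proof.* For $0\le t\le r$,

$$|\psi(p)-\psi(\varphi_tp)|^2\le r\int_0^r|a\cdot\nabla\psi|^2(\varphi_sp)\,ds.$$

By (C1) and $a\in U$, the right side has expectation at most $C\|\nabla_U\psi\|_\mu^2$. Thus (C4) follows once $\mathcal F$-measurable variables $c_t$ are found with

$$\mathsf E\int_0^r|\psi(\varphi_tp)-c_t|^2dt\le C\|\nabla_U\psi\|_\mu^2.\tag{10}$$

*Case (H).* Markov families of arbitrarily small size represent the flow as a factor of a suspension over a mixing subshift of finite type. The roof function and the factor map are Hölder, and $\mu$ comes from the Gibbs measure of a Hölder potential [16], [17]. This gives (C1) and (C2). Property (C3) is the exponential $\psi$-mixing of Gibbs measures [27].

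Index the symbols so that $\omega_{-1}$ labels the rectangle containing $p(\omega)$. Sequences with the same past then code points of one local leaf. Take the rectangles and $r$ small. For a given past, all the points $\varphi_tp$ with $0\le t\le r$ lie in one plaque, in a box determined by $\omega_{-1}$. Let $c_t$ be the mean of $\psi$ over this plaque.

Write $\bar\psi_b$ for the plaque means of $\psi$ in the box $b$. By (C1), the left side of (10) is at most

$$\mathsf ER\sum_b\int_b|\psi-\bar\psi_b|^2d\mu.$$

The Poincaré inequality on a ball and (F1) give (10).

*Case (L).* The following structure is established in [19, Sec. 2] and [20, Sec. 4].

- There is a cross-section with $C^1$ coordinates $(y,z)$, where $y$ ranges over an interval $\mathcal I$ and the sets $\{y=\text{const}\}$ are stable leaves.
- A return map $P=\varphi_R$ contracts these leaves exponentially. It covers a uniformly expanding map of $\mathcal I$ with countably many full $C^{1+\alpha}$ branches and bounded distortion. Denote the inverse branches by $\xi_j$.
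- The return time $R$ depends only on $y$. It is bounded away from zero, has an exponential moment, and satisfies $\sup_j\|(R\circ\xi_j)'\|_\infty<\infty$.
- The measure $\mu$ is obtained by suspending the unique invariant lift of the absolutely continuous invariant measure on $\mathcal I$. The density of the latter is bounded above and below.
- An invariant cone field is uniformly transverse to the stable leaves, and some curve $\gamma$ tangent to it crosses the section. Parametrize $\gamma$ by $y\in\mathcal I$.

Let $\omega$ be the two-sided stationary sequence of branches, and let $y(\omega)$ be the point with itinerary $(\omega_n)_{n\ge0}$. Property (C3) holds because the quotient map is Gibbs–Markov with full branches [27].

The curves $P^n\circ\gamma\circ\xi_{\omega_{-n}}\circ\dots\circ\xi_{\omega_{-1}}$ are graphs over $\mathcal I$, and cone invariance makes them uniformly Lipschitz. Consecutive curves differ by $O(\theta^n)$. They converge to a Lipschitz curve $\gamma_\omega$ in $\Lambda$ that depends only on the past. With $p=\gamma_\omega(y(\omega))$, properties (C1) and (C2) follow.

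For every $n$,

$$\gamma_\omega=P^n\circ\gamma_{S^{-n}\omega}\circ\xi_{\omega_{-n}}\circ\dots\circ\xi_{\omega_{-1}}.$$

The derivative $DP^n$ agrees with some $D\varphi_t$, $t\ge nr$, up to a multiple of $a$. The $E^s$-component of $\gamma_\omega'$ is therefore $O(\theta^n)$ for every $n$, so $\gamma_\omega$ is tangent to $U$.

By bounded distortion, the law of $y(\omega)$ given $\mathcal F$ has a density between $1/C$ and $C$. Apply the Poincaré inequality on $\mathcal I$ to $\psi\circ\varphi_t\circ\gamma_\omega$. With $c_t=\mathsf E[\psi(\varphi_tp)\mid\mathcal F]$, this gives

$$\mathsf E|\psi(\varphi_tp)-c_t|^2\le C\,\mathsf E|\nabla_U\psi(\varphi_tp)|^2,\qquad0\le t\le r.$$

Integration in $t$ and (C1) give (10). ∎

### B. Proof of Theorem 1 and Corollary 1

**The basic inequality:** It will be shown that, for Lipschitz $f$ with $\int f\,d\mu=0$ and for smooth $\psi$,

$$\Big|\int f\psi\,d\mu\Big|\le C\,\|f\|_{\rm Lip}\,\|\nabla_U\psi\|_\mu.\tag{11}$$

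Normalize $\|f\|_{\rm Lip}=1$, and put $F=\int_0^Rf(\varphi_tp)\,dt$. Then $\mathsf EF=0$.

Let $F_n=\mathsf E[F\mid\omega_k,|k|\le n]$, and let $L>0$ be a Lipschitz constant of $a$. By (C2) and Gronwall's inequality, $|F-F_n|\le C\theta^ne^{LR}$. Also $|F-F_n|\le C(1+R)$. Interpolate between the two bounds with an exponent $\alpha\in(0,1)$ such that $4\alpha L<c$. This yields

$$\|F-F_n\|_{L^4}\le C\theta^{\alpha n}.$$

For $n=\lfloor j/2\rfloor$, the variable $F_n\circ S^j$ depends only on $(\omega_k)_{k\ge n}$. By (C3), $|\mathsf E[F_n\circ S^j\mid\mathcal F]|\le C\theta^n$. Hence the series

$$\chi=\sum_{j\ge0}\mathsf E[F\circ S^j\mid\mathcal F]$$

converges in $L^4$, and $\|\chi\|_{L^4}\le C$.

Stationarity and the tower property give $\mathsf E[\chi\circ S\mid\mathcal F]=\chi-\mathsf E[F\mid\mathcal F]$. Therefore

$$F=D+\chi-\chi\circ S,\qquad\mathsf E[D\mid\mathcal F]=0,\qquad\|D\|_{L^2}\le C.$$

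By stationarity and (C1),

$$\mathsf E[(\chi-\chi\circ S)\psi(p)]=\mathsf E\big[(\chi\circ S)\,(\psi(\varphi_Rp)-\psi(p))\big].$$

Now substitute $\psi(\varphi_tp)=\psi(p)+\int_0^t(a\cdot\nabla\psi)(\varphi_sp)\,ds$ here and in the formula of (C1) for $\int f\psi\,d\mu$. The result is

$$\mathsf ER\int f\psi\,d\mu=\mathsf E\big[D\,(\psi(p)-\mathsf E[\psi(p)\mid\mathcal F])\big]+\mathsf E\int_0^Rk_t\,(a\cdot\nabla\psi)(\varphi_tp)\,dt,$$

where $k_t=\chi\circ S+\int_t^Rf(\varphi_sp)\,ds$.

The first term is at most $C\|\nabla_U\psi\|_\mu$ in absolute value, by (C4). For the second,

$$\mathsf E\int_0^Rk_t^2\,dt\le2\|R\|_{L^2}\|\chi\|_{L^4}^2+2\,\mathsf ER^3\le C,$$

so the Cauchy–Schwarz inequality and (C1) give the same bound. This proves (11).

**Part (i):** Apply (11) to $f=\ell(h-\hat h)$, and use $\|\nabla_U\psi\|_\mu\le(\min\ell)^{-1/2}\|\nabla_U\psi\|_\rho$. The Riesz theorem, on the closure of the fields $\nabla_U\psi$ in $L^2(\rho)$, gives $\mathsf K^U$ and (4).

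**Continuity, and Corollary 1:** By (11), there is a bounded linear map $\mathcal V$ from centered Lipschitz functions to $U$-valued fields in $L^2(\mu)$ with $\int\mathcal Vf\cdot\nabla\psi\,d\mu=\int f\psi\,d\mu$. Let $\mathcal H$ be the closed space of $U$-valued fields orthogonal in $L^2(\mu)$ to all gradients. The field $\ell\,\mathsf K^U$ minimizes $\int|V|^2\ell^{-1}d\mu$ over $\mathcal V(\ell(h-\hat h))+\mathcal H$. Such a minimizer depends continuously on the coercive quadratic form and on the translate. Thus $\mathsf K^U\in L^2(\mu)$ is continuous in $\ell$ for the Lipschitz norm.

In particular, $\mathsf K^U_s$ has a jointly measurable version and its norm is bounded for $0\le s\le1$. Since $\partial_s\rho_s=(h-\int h\,d\rho_s)\rho_s$, Corollary 1 follows from (F2).

**Curves of a gain:** Let $V$ be a gain for $(\rho,h)$, where for the moment $\rho$ is any probability measure on $\Lambda$. For small $s_1>0$, (F2) gives a random curve on $[0,s_1]$ with

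$$x_s\sim\big(1+s(h-\hat h)\big)\rho,\qquad\dot x_s=\frac{V(x_s)}{1+s(h(x_s)-\hat h)}.\tag{12}$$

The curve stays in the closed set $\Lambda$, and the law of each $x_s$ is equivalent to $\rho$.

**Part (ii), thin case:** The coordinate $z$ of a box ranges over a totally disconnected set. The curve (12) therefore stays locally in one plaque, and its velocity lies in $U$. Hence $V\in U$ almost everywhere.

**Part (ii), case (L):** Take $r$ so small that the flow box of length $r$ over the section is embedded. Define the vector measure

$$\Xi=\mathsf E\int_0^r\!\!\int_{\mathcal I}(\varphi_t\circ\gamma_\omega)'(y)\,\delta_{\varphi_t\gamma_\omega(y)}\,dy\,dt.$$

Its divergence comes from the endpoints of the curves and has mass at most $2r$. There is no cancellation in the integral, because $\gamma_\omega'$ is the unique vector of $U$ that is tangent to the section and has $y$-component one. By (C1) and the density bounds in the proof of Lemma 1, $0\ne|\Xi|\ll\mu$. The direction of $\Xi$ and the vector $a$ together span $U$.

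Suppose that $A=\{V\notin U\}$ has $\mu(A)>0$. By ergodicity, some push-forward $\Xi'=(\varphi_t)_*\Xi$ has $|\Xi'|(A)>0$. Apply (F3) to $a\mu$, $\Xi'$ and $V\rho$, with $\sigma$ the restriction of $|\Xi'|$ to $A$. Then $\sigma$ is absolutely continuous. This is impossible, because $\Lambda$ has zero volume. ∎

### C. Proof of Proposition 1

Let $\mu'$ be the equilibrium state of a Hölder potential, possibly $\mu$ itself. Choose a smooth $h$ with $\int h\,d\mu'=0$ and with different averages on two periodic orbits. Put

$$\psi_\tau=\int_0^\tau h\circ\varphi_{-t}\,dt.$$

Then $\|\psi_\tau\|_{\mu'}$ is unbounded in $\tau$. Otherwise $h$ would be an $L^2$ coboundary, and by Livšic's theorem its integral over every periodic orbit would vanish [28].

(i) Take $\mu'=\mu$. The derivative of $\psi_\tau$ along $a$ is $h-h\circ\varphi_{-\tau}$. Its derivative along a unit vector of $E^u$ is bounded, because $D\varphi_{-t}$ contracts $E^u$ exponentially. Thus $|\nabla_U\psi_\tau|\le C$ on $\Lambda$, uniformly in $\tau$.

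A Poincaré inequality would provide a gain $V$ for $(\mu,\psi_\tau)$ with $\|V\|_\mu\le C\|\psi_\tau\|_\mu$. By Theorem 1(ii),

$$\|\psi_\tau\|_\mu^2=\int V\cdot\nabla_U\psi_\tau\,d\mu\le C\|\psi_\tau\|_\mu,$$

which is a contradiction.

(ii) Suppose $V$ is a gain for $(\mu',h)$. Let $G$ be the flow-invariant set of points whose forward time averages converge to $\mu'$. On every unstable curve, Lebesgue-almost every point has forward time averages that converge to $\mu$ [16], [23]. So $G$ meets each unstable curve in a null set.

Use flow time and a parameter $v$ along an unstable curve as coordinates on a plaque. The curve (12) stays locally in one plaque, and it lies in $G$ for almost every $s$. Its coordinate $v$ is absolutely continuous and lies in a fixed null set at almost all times, so $\dot v=0$ almost everywhere. Hence $V=ka$ with $k\in L^2(\mu')$.

Test (3) with $\psi\circ\varphi_t$ and integrate over $0\le t\le\tau$:

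$$\int\psi_\tau\,\psi\,d\mu'=\int k\,(\psi\circ\varphi_\tau-\psi)\,d\mu'.$$

It follows that $\|\psi_\tau\|_{\mu'}\le2\|k\|_{\mu'}$, which is again a contradiction. ∎

### D. Proof of Theorem 2

Fix $t_1<\infty$. The law of $Z$ on $[0,t_1]$ is equivalent to Wiener measure, so almost sure statements may be proved with $Z$ a Wiener process. Vector fields act on functions as derivations. The symbol $\Gamma$ denotes a finite quantity that depends on the observation path but not on $t\le t_1$.

**Step 1: The posterior.** Bayes' formula and the invariance of $\mu$ give $\pi_t=\ell_t\mu$, where

$$\ell_t(x)\propto\ell_0(\varphi_{-t}x)\exp\Big(\int_0^th(\varphi_{s-t}x)\,dZ_s-\frac12\int_0^th^2(\varphi_{s-t}x)\,ds\Big).$$

Integration by parts shows that $\log\ell_t$ is smooth in $x$, with derivatives continuous in $t$. On a ball containing $\Lambda$, each $C^k$ norm is at most $C(1+\sup_{s\le t_1}|Z_s|)$. With $f=h-\hat h_t$ and $\beta=(h+\hat h_t)/2$,

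$$d\log\ell_t=-(a\log\ell_t)\,dt+f\,dZ_t-\beta f\,dt.\tag{13}$$

By Theorem 1 and the continuity proved in Appendix B, $\mathsf K_t$ is a continuous adapted $L^2(\mu)$-valued process. By (4),

$$\|\mathsf K_t\|_\mu+\|\mathsf K_t\|_{\pi_t}\le\exp\Big(C\big(1+\sup_{s\le t_1}|Z_s|\big)\Big).\tag{14}$$

**Step 2: The equation on a plaque.** An absolutely continuous curve in $\Lambda$ that is tangent to $U$ stays locally in one plaque. Indeed, $D\varphi_{-t}$ is bounded on $U$ for $t\ge0$, so a short arc remains short for all negative times. Points of $\Lambda$ whose backward orbits stay close lie on one local leaf.

Apply this to the curve (12) for the gain $\mathsf K_t$. Let $\psi=\psi_1(u)\psi_2(z)$ have compact support in a box, with $\psi_1$ smooth and $\psi_2$ continuous. Then

$$\psi(x_{s_1})-\psi(x_0)=\int_0^{s_1}\nabla_U\psi\cdot\dot x_s\,ds.$$

Taking expectations shows that (3) holds for this $\psi$, with the gradient taken along plaques.

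Let $\operatorname{div}$ denote the divergence on a plaque for the measure $\varrho\,du$. Since $\psi_2$ is arbitrary, on almost every plaque

$$\operatorname{div}\mathsf K_t+\mathsf K_t\log\ell_t+f=0\tag{15}$$

in the sense of distributions. Invariance of $\mu$ gives $\operatorname{div}a=0$.

**Step 3: Regularity.** The field $\mathsf K_t$ is an $L^2$ limit of fields $\nabla_U\psi$. A subsequence converges on almost every plaque, so there $\mathsf K_t$ is the gradient of an $H^1$ function. For this function, (15) is a uniformly elliptic equation with smooth coefficients. Interior estimates give, for every $k$,

$$\|\mathsf K_t\|_{C^k(\mathcal P')}\le\Gamma\,\big(1+\|\mathsf K_t\|_{L^2(\mathcal P)}\big),$$

where $\mathcal P$ is the plaque and $\mathcal P'$ the slightly smaller plaque from (F1). Therefore

$$\int_0^{t_1}\!\!\int\|\mathsf K_t\|^2_{C^k(\mathcal P'_z)}\,\nu(dz)\,dt<\infty\quad\text{a.s.}\tag{16}$$

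Choose the smooth representative on each plaque. It is a limit of local averages, so it can be taken progressively measurable, jointly with $x$.

Where two boxes overlap, they describe the same measure $\mu$. Suppose the plaque $z$ of the first continues into the plaque $H(z)$ of the second. By uniqueness of disintegration, for almost every $z$ the plaque measures satisfy $m_z=\kappa(z)\,m'_{H(z)}$ on the overlap, and

$$\nu'(H(dz))=\kappa(z)\,\nu(dz),\qquad\kappa>0.\tag{17}$$

Thus $\operatorname{div}$ does not depend on the box. Moreover, the leaves that meet a null set of plaques form a $\mu$-null set. By (16) and Fubini's theorem, for $\mu$-almost every $x$ the local $C^k$ norms of $\mathsf K_t$ on the leaf of $x$ are almost surely square integrable in time.

**Step 4: The local flow.** Put $b=a-\beta\mathsf K_t$. On a leaf, (2) states that for smooth $\psi$,

$$d\psi(\bar X_t)=\big(b\psi+\tfrac12\mathsf K_t(\mathsf K_t\psi)\big)\,dt+\mathsf K_t\psi\,dZ_t.$$

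By Step 3 and [29, Secs. 4.7–4.8], this equation has a unique maximal solution $\Theta_t(x)$ on almost every leaf. The solution exists until the time $\tau(x)$ at which it leaves all compact subsets of the leaf. On that leaf, $\Theta_t$ is a diffeomorphism of $\{\tau>t\}$ onto its image. Take a version that is jointly measurable in $x$ and the observation path [30].

Let $J_t$ be the Jacobian of $\Theta_t$ for the plaque measures, rescaled along the trajectory so that they agree on overlaps. Itô's formula gives

$$d\log J_t=\operatorname{div}\mathsf K_t\,dZ_t+\big(\operatorname{div}b+\tfrac12\mathsf K_t\operatorname{div}\mathsf K_t\big)\,dt.$$

To check this, use coordinates in which the plaque measure is Lebesgue measure, together with the identity $\operatorname{div}((\mathsf K\cdot\nabla)\mathsf K)=\operatorname{tr}((\nabla\mathsf K)^2)+\mathsf K\operatorname{div}\mathsf K$.

By (13) and the Itô–Wentzell formula [29, Thm. 3.3.1],

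$$d[\log\ell_t(\Theta_t)]=(f+\mathsf K_t\log\ell_t)(dZ_t-\beta\,dt)+\big(\tfrac12\mathsf K_t(\mathsf K_t\log\ell_t)+\mathsf K_th\big)\,dt.$$

Let $\mathcal R$ be the left side of (15). Add the last two displays, using $\operatorname{div}b=-\beta\operatorname{div}\mathsf K_t-\frac12\mathsf K_th$ and $\mathsf K_th=\mathsf K_tf$:

$$d\log\big(\ell_t(\Theta_t)J_t\big)=\mathcal R\,(dZ_t-\beta\,dt)+\tfrac12\mathsf K_t\mathcal R\,dt=0.$$

Hence

$$\ell_t(\Theta_t(x))\,J_t(x)=\ell_0(x),\qquad t<\tau(x).\tag{18}$$

**Step 5: From leaves to the attractor.** Fix $t$ and a typical observation path. Each trajectory with $\tau>t$ is covered by a finite chain of plaques, and there are only countably many chains of boxes. So $\{\tau>t\}$ splits into countably many measurable pieces, on each of which

$$\Theta_t(u,z)=(\vartheta_z(u),H(z))$$

in the coordinates of the first and last boxes. Here $H$ is the composition of the overlap maps.

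Relation (17) is multiplicative along the chain, and its factor $\kappa$ is exactly the rescaling used to define $J_t$. Change variables on each plaque and apply Fubini's theorem. This gives $\mu(\Theta_tA)=\int_AJ_t\,d\mu$ for every measurable subset $A$ of a piece.

The map $\Theta_t$ preserves leaves and is injective on each of them, so the images of the pieces are disjoint. By (18), $\pi_t(\Theta_tA)=\pi_0(A)$ for $A\subset\{\tau>t\}$. For $\bar X_t=\Theta_t(\bar X_0)$ and any Borel set $A'$, it follows that

$$\mathsf P[\bar X_t\in A',\ \tau>t\mid\mathcal Z_{t_1}]\le\pi_t(A').\tag{19}$$

**Step 6: No explosion.** By (16) and (19),

$$\int_0^{t_1\wedge\tau}\big(|\mathsf K_t|^2+|(\mathsf K_t\cdot\nabla)\mathsf K_t|\big)(\bar X_t)\,dt<\infty\quad\text{a.s.}$$

On $\{\tau\le t_1\}$, the drift in (2) is therefore integrable and the quadratic variation is finite. So $\bar X_t$ converges in $\mathbb R^d$ to a point of $\Lambda$ as $t\uparrow\tau$. The path eventually remains in a compact part of one box, and hence in a compact part of one plaque. This contradicts the definition of $\tau$.

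Thus $\tau=\infty$ almost surely, which proves (i). Both sides of (19) are now probability measures, so they are equal. Since $\pi_t$ is $\mathcal Z_t$-measurable, (ii) follows. Part (iii) follows from (ii) and (14), because $\sup_{s\le t_1}|Z_s|$ has Gaussian tails. ∎

### E. Proof of Theorem 3

Write $f=h-\hat h$ and $f_N=h-\hat h^{(N)}$. Fix the sample. Let $I$ be uniform on $\{1,\dots,N\}$, let $\xi\sim\mathcal N(0,I_d)$ be independent of $I$, and put $Y_s=X^I+\sqrt s\,\xi$. Expectation over $(I,\xi)$ is denoted $\mathsf E'$. Bayes' rule gives

$$Q_s\Phi(Y_s)=\mathsf E'[\Phi_I\mid Y_s].$$

**Step 1: The residual.** Define $\zeta=(Q_\epsilon\Phi(Y_\epsilon)-\Phi_I)/\sqrt\epsilon$. Then $\epsilon\,\mathsf E'\zeta^2=\langle\Phi,\Phi-T\Phi\rangle_N$, so (6) gives

$$\mathcal E_N=\mathsf E'\zeta^2+\epsilon\|\Phi\|_N^2.\tag{20}$$

By (6) and Gaussian integration by parts,

$$\mathsf E'[\zeta\mid Y_\epsilon]=0,\qquad\mathsf E'[\zeta\mid I]=-\sqrt\epsilon\,\big(f_N(X^I)-\epsilon\Phi_I\big),\qquad\mathsf E'[\zeta\xi\mid I]=\mathsf K_\epsilon^{(N)}(X^I).$$

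The third identity and Bessel's inequality give $\|\mathsf K_\epsilon^{(N)}\|_N^2\le\mathsf E'\zeta^2\le\mathcal E_N$. The first two give

$$\epsilon^{-1/2}\,\mathsf E'\big[\zeta\,(\psi(Y_\epsilon)-\psi(X^I))\big]=\langle f_N-\epsilon\Phi,\psi\rangle_N.$$

Write $\psi(Y_\epsilon)-\psi(X^I)=\sqrt\epsilon\,\nabla\psi(X^I)\cdot\xi+e$. Taylor's formula gives

$$(\mathsf E'e^2)^{1/2}\le\tfrac12\epsilon\sqrt{k(k+2)}\,\sup\|\nabla^2\psi\|_{\rm op}\le\epsilon k\sup\|\nabla^2\psi\|_{\rm op}.$$

Since $\operatorname{Res}(\psi)=-\epsilon\langle\Phi,\psi\rangle_N-\epsilon^{-1/2}\mathsf E'[\zeta e]$, identity (20) yields $|\operatorname{Res}(\psi)|\le\sqrt{\epsilon\mathcal E_N}\,[\psi]$.

**Step 2: A heat flow identity.** The functions $q=N^{-1}\sum_jg_s(\cdot-X^j)$ and $v=q\,Q_s\Phi$ both solve $\partial_su=\frac12\Delta u$. As in [22], direct differentiation gives

$$(\partial_s-\tfrac12\Delta)\frac{v^2}{q}=-q\,\Big|\nabla\frac vq\Big|^2.$$

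Integration in space is justified because $q$ has Gaussian decay and $Q_s\Phi$ has bounded derivatives. Hence

$$\frac d{ds}\,\mathsf E'|\Phi_I-Q_s\Phi(Y_s)|^2=\mathsf E'|\nabla Q_s\Phi(Y_s)|^2.$$

Together with (20), this implies for $0<s\le\epsilon$ that

$$\mathsf E'|\Phi_I-Q_s\Phi(Y_s)|^2\le\epsilon\mathcal E_N,\qquad\int_0^\epsilon\mathsf E'|\nabla Q_s\Phi(Y_s)|^2ds\le\epsilon\mathcal E_N.\tag{21}$$

**Step 3: The energy.** Suppose a gain exists. Define

$$G_s(y)=\frac1N\sum_i\Big(f(X^i)-\mathsf K^*(X^i)\cdot\frac{y-X^i}{s}\Big)\,g_s(y-X^i).$$

The summands are independent. They have mean zero, by (3) with the test function $x\mapsto g_s(y-x)$.

The matrix $T$ is bistochastic, so (6) implies $\sum_i\Phi_i=0$. Hence $\mathcal E_N=\langle f,\Phi\rangle_N$. Gaussian integration by parts now gives, for each $s$,

$$\mathcal E_N=\mathsf E'\big[f(X^I)(\Phi_I-Q_s\Phi(Y_s))\big]+\mathsf E'\big[\mathsf K^*(X^I)\cdot\nabla Q_s\Phi(Y_s)\big]+\int Q_s\Phi\;G_s\,dy.$$

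Equation (6) also gives $|Q_s\Phi|\le\max_i|\Phi_i|\le2M/\epsilon$. Fix $\theta\in(0,1)$ and average over $s\in[\theta\epsilon,\epsilon]$. By (21),

$$\mathcal E_N\le\Big(M\sqrt\epsilon+\frac{\|\mathsf K^*\|_N}{\sqrt{1-\theta}}\Big)\sqrt{\mathcal E_N}+\frac{2M}\epsilon\,\bar G,$$

where $\bar G$ is the average of $\|G_s\|_{L^1(dy)}$. Consequently

$$\mathcal E_N\le\Big(M\sqrt\epsilon+\frac{\|\mathsf K^*\|_N}{\sqrt{1-\theta}}\Big)^2+\frac{4M}\epsilon\,\bar G.\tag{22}$$

**Step 4: The sampling error.** Cover the support by $n=n(\sqrt\epsilon)$ balls of radius $\sqrt\epsilon$ with centers $c_1,\dots,c_n$. Put $\bar g=\sum_lg_s(\cdot-c_l)$. By the Cauchy–Schwarz inequality,

$$\|G_s\|_{L^1}^2\le n\int G_s^2/\bar g\;dy.$$

For $x$ in the support, choose a center $c$ with $|x-c|\le\sqrt\epsilon$. Then

$$\frac{g_s(y-x)^2}{\bar g(y)}\le\frac{g_s(y-x)^2}{g_s(y-c)}=e^{|x-c|^2/s}\,g_s(y-2x+c).$$

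For $s\in[\theta\epsilon,\epsilon]$, it follows that

$$\int\Big(f(x)-\mathsf K^*(x)\cdot\frac{y-x}s\Big)^2\frac{g_s(y-x)^2}{\bar g(y)}\,dy\le e^{1/\theta}\Big[\Big(f(x)-\mathsf K^*(x)\cdot\frac{x-c}s\Big)^2+\frac{|\mathsf K^*(x)|^2}s\Big].$$

The right side is at most $3\theta^{-2}e^{1/\theta}(M^2+|\mathsf K^*(x)|^2/\epsilon)$. The summands of $G_s$ are independent and centered, so

$$\mathsf E\,\bar G\le C_\theta\sqrt{n/N}\,\big(M+\|\mathsf K^*\|_\rho/\sqrt\epsilon\big),$$

where $C_\theta$ depends only on $\theta$. Substitute this into (22) and use $\epsilon\le1$:

$$\mathsf E\,\mathcal E_N\le\Big(M\sqrt\epsilon+\frac{\|\mathsf K^*\|_\rho}{\sqrt{1-\theta}}\Big)^2+4C_\theta M\,(M+\|\mathsf K^*\|_\rho)\,\eta.\tag{23}$$

The choice $\theta=1/2$ gives (8) and completes the proof of (i).

**Step 5: Consistency.** Under the hypotheses of (ii), let $N\to\infty$ and then $\theta\downarrow0$ in (23). This gives $\limsup\mathsf E\,\mathcal E_N\le\|\mathsf K^*\|_\rho^2$. For $\psi\in C_c^\infty$, Step 1 gives

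$$\|\mathsf K_\epsilon^{(N)}-\nabla\psi\|_N^2\le\mathcal E_N-2\langle f_N,\psi\rangle_N+\|\nabla\psi\|_N^2+2\sqrt{\epsilon\mathcal E_N}\,[\psi].$$

Take expectations and use (3):

$$\limsup\mathsf E\|\mathsf K_\epsilon^{(N)}-\nabla\psi\|_N^2\le\|\mathsf K^*-\nabla\psi\|_\rho^2.$$

By the triangle inequality,

$$\limsup\mathsf E\|\mathsf K_\epsilon^{(N)}-\mathsf K^*\|_N^2\le4\|\mathsf K^*-\nabla\psi\|_\rho^2.$$

The right side can be made arbitrarily small, because $\mathsf K^*$ lies in the closure of the gradients. This proves (ii).

**Step 6: The converse.** Suppose no gain exists. For every $A>0$ there is then a function $\psi\in C_c^\infty$ with $\int f\psi\,d\rho>A\|\nabla\psi\|_\rho$. Step 1 gives

$$\langle f_N,\psi\rangle_N\le\sqrt{\mathcal E_N}\,\big(\|\nabla\psi\|_N+\sqrt\epsilon\,[\psi]\big).$$

By the law of large numbers, $\mathsf P[\mathcal E_N>A^2]\to1$. This proves (iii). ∎
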